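# Exact minimax risk for deconvolution of a function with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A periodic function is observed through a known convolution in white Gaussian noise. It has a bounded number of separated jumps, with sizes bounded above and away from zero, and its smooth part lies in a Sobolev ball of integer order $m$. We determine the minimax $\mathbf L_2$-risk, and the minimax quadratic risk for the jump-points, up to a factor $1+o(1)$, for every degree of ill-posedness $\beta>-1/2$. Pinsker's constant survives the jumps if and only if $\beta<1/(4m-2)$, or $m=1$ and $\beta=1/2$. Otherwise a second term enters. Its constant is expressed through fractional Brownian motion for $\beta<1/2$ and is elementary for $\beta=1/2$. For $\beta>1/2$ it is the value of a Gaussian limit problem, which we bound explicitly. For exponentially smoothing kernels, and for recovery from finitely many exact Fourier coefficients, both risks are found in closed form.

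*Key words:* Deconvolution; Gibbs phenomenon; Jump-point estimation; Optimal constant; Pinsker's bound

## 1 Introduction

Pinsker (1980) found the exact asymptotics of the minimax risk over ellipsoids. His theorem allows unequal variances, so it also covers the deconvolution of a smooth function. Oudshoorn (1998) proved that under direct observation the same risk is attainable when the function has finitely many unknown jumps. In signal and image restoration, however, jumps are usually seen through a blur. This raises two questions: are they still free, and if not, what exactly do they cost?

For indirect observations the known nonparametric results concern rates. Optimal rates for locating a jump were obtained by Neumann (1997), by Goldenshluger, Tsybakov and Zeevi (2006), and in the periodic model by Goldenshluger, Juditsky, Tsybakov and Zeevi (2008). Limit distributions are available in finite-dimensional models, such as step functions (Boysen, Bruns and Munk (2009)) and signals of known shape with a cusp (Chernoyarov, Dachian and Kutoyants (2018)). In the noise-free version of the problem a piecewise smooth function is to be recovered from its first Fourier coefficients. There the optimal order of accuracy was attained by Batenkov (2015), following Eckhoff (1995). To our knowledge no exact minimax constant was known when blurred jumps are superimposed on an unknown smooth function.

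In this paper we obtain these constants, for the function and for its jump-points, over the whole scale of ill-posedness. Misplacing a jump by $\tau$ causes a squared error of order $\tau$, and blurring increases $\tau$ quickly. The minimax risk turns out to be the sum of Pinsker's risk and a term of this kind. For twice differentiable pieces the second term dominates as soon as $\beta>1/6$. The periodic form of Oudshoorn's theorem is the case $\beta=0$.

We keep her assumptions that the jumps are separated and not arbitrarily small. Our estimators use the kernel and the constants defining the class. We claim no novelty for the rates, and several tools are borrowed. Preliminary localisation by a zero crossing follows Goldenshluger, Tsybakov and Zeevi (2006). The use of Pitman rules in the limit follows Ibragimov and Hasminskii (1981), and the use of one-dimensional subfamilies follows Donoho (1994).

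## 2 The model and main result

We work on the circle $\mathbb R/\mathbb Z$ and represent differences of points in $[-1/2,1/2)$. Put $\omega_k=2\pi k$ and $f_k=\int_0^1f(t)e^{-i\omega_kt}dt$. We observe

$$y_k=f_k+\varepsilon_k\xi_k,\qquad \xi_k=\int_0^1e^{-i\omega_kt}\,d\mathcal W(t),\qquad k\in\mathbb Z,\tag{2.1}$$

where $\mathcal W$ is a Wiener process and $\varepsilon_k=\varepsilon_{-k}$ is known. The model $dX=(K*f)\,dt+\varepsilon\,d\mathcal W$ corresponds to $\varepsilon_k=\varepsilon/|K_k|$. Limits are taken as $\varepsilon\to0$, in one of two settings.

* **$-1/2<\beta<\infty$.** Here $\varepsilon_k=\varepsilon\sigma_k$, with fixed $0<\sigma_k<\infty$ and $\sigma_k\sim|\omega_k|^\beta$ as $|k|\to\infty$. We put $H=\beta+1/2$ and $T=(\sqrt Q/\varepsilon)^{1/(m+\beta)}$, with $m,Q$ as below. Negative $\beta$ describe long-memory noise.
* **$\beta=\infty$.** There is $T=T_\varepsilon\to\infty$ such that, for all $\eta,q>0$, we have $\varepsilon_k=O(T^{-q})$ uniformly for $|\omega_k|\le(1-\eta)T$, and eventually $\varepsilon_k\ge1$ for all $|\omega_k|\ge(1+\eta)T$. The values $0$ and $\infty$ are allowed.

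The second setting includes nonvanishing $K_k$ with $\ln(1/|K_k|)\sim|c\omega_k|^\alpha$, $c,\alpha>0$, for which $T=c^{-1}(\ln\varepsilon^{-1})^{1/\alpha}$. It also includes exact knowledge of $f_k$ for $|k|\le n$, with $T=2\pi n$.

Let $V_l$ be the function with mean zero and Fourier coefficients $(i\omega_k)^{-l}$, $k\ne0$. It is a polynomial on $(0,1)$, and its derivative of order $l-1$ has a unit jump at $0$. Fix integers $m,S\ge1$ and constants $Q,B>0$, $0<L<A$, $0<\kappa<1/S$. The class $\Phi$ consists of the real functions

$$f=g+w,\qquad w=\sum_{j=1}^s\sum_{l=1}^ma_{j,l}V_l(\cdot-b_j),$$

such that

**A1** $0\le s\le S$, and $|b_i-b_j|\ge\kappa$ for $i\ne j$;

**A2** the jump sizes $a_j=a_{j,1}$ satisfy $L\le|a_j|\le A$, and $|a_{j,l}|\le B$ for $l\ge2$;

**A3** $g$ lies in the periodic Sobolev space of order $m$, with $\|g^{(m)}\|^2\le Q$ and $|g_0|\le B$.

The decomposition $f=g+w$ is the usual one for piecewise smooth periodic functions (cf. Eckhoff (1995)). Allowing randomised estimators, define

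$$r_\varepsilon=\inf_{\hat f}\sup_{f\in\Phi}\mathbf E_f\|\hat f-f\|^2,\qquad r'_\varepsilon=\inf_{\hat b_1,\dots,\hat b_S}\sup_{f\in\Phi}\mathbf E_f\sum_{j=1}^s\min_i|\hat b_i-b_j|^2 .$$

For $\beta<\infty$, Pinsker's theorem says that the minimax risk over $\{g:g_0=0,\ \|g^{(m)}\|^2\le Q\}$ is asymptotic to

$$P_\varepsilon=\frac1{2H}\bigl(2Q(m+H)\bigr)^{\frac H{m+H}}\Bigl(\frac{m\varepsilon^2}{\pi(m+2H)}\Bigr)^{\frac m{m+H}} .$$

For $\beta=\infty$ put $P_\varepsilon=0$. With $c_H=1/(\Gamma(2H+1)\sin\pi H)$, the scale on which a jump of size $a>0$ can be located is

$$\tau(a)=\begin{cases}\bigl(\varepsilon^2/(c_Ha^2)\bigr)^{1/(2H)},&\beta<1/2,\\[1mm] \dfrac\varepsilon a\Bigl(\dfrac{\pi(2m+1)}{(2m-1)\ln\varepsilon^{-1}}\Bigr)^{1/2},&\beta=1/2,\\[3mm] a^{-1}\sqrt Q\,T^{-m-1/2},&1/2<\beta\le\infty.\end{cases}$$

**Theorem 2.1** *In either setting,*

$$r_\varepsilon\sim P_\varepsilon+J_\varepsilon,\quad\text{where}\quad J_\varepsilon=\Lambda\max_{L\le a\le A}a^2\tau(a),\qquad\text{and}\qquad r'_\varepsilon\sim\Lambda'\,\tau(L)^2 .$$

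*The constants $\Lambda,\Lambda'\in(0,\infty)$ depend only on $S,m,\beta$ and are given in Section 2.1. For $\beta\ge0$ the maximum is attained at $a=A$.*

**Corollary 2.2** *Let $\beta<\infty$. Then $r_\varepsilon\sim P_\varepsilon$ if and only if $\beta<1/(4m-2)$, or $m=1$ and $\beta=1/2$. If $m\ge2$ and $\beta=1/(4m-2)$, the two terms have the same order. In all other cases $r_\varepsilon\sim J_\varepsilon$.*

To see this, compare the exponent $2m/(m+H)$ of $\varepsilon$ in $P_\varepsilon$ with that in $J_\varepsilon$. The latter is $1/H$ for $\beta\le1/2$, up to the logarithm at $\beta=1/2$, and $(2m+1)/(2m+2\beta)$ for $\beta>1/2$.

The next statement follows from Theorem 2.1 and Proposition 2.4(iii) below.

**Corollary 2.3** *For recovery of $f\in\Phi$ from its exact Fourier coefficients of order $|k|\le n$, the optimal worst-case errors satisfy, as $n\to\infty$,*

$$r\sim\gamma_SA\sqrt{\pi(2m+1)Q}\;2^{-m}\binom{2m}m(2\pi n)^{-m-1/2},\qquad r'\sim\frac{\pi(2m+1)Q}{4^mL^2}\binom{2m}m^2(2\pi n)^{-2m-1},$$

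*where*

$$\gamma_1=\tfrac12,\qquad\gamma_2=\tfrac12+\frac{\ln(1+\sqrt2)}{2\sqrt2},\qquad\gamma_S=\sqrt{S/3}\quad(S\ge3).$$

Between the jump-points $f^{(m)}=g^{(m)}-\sum_ja_{j,m}$. Hence the bound $\int(f^{(m)})^2\le Q$ on the piecewise derivative, used by Oudshoorn, implies $\|g^{(m)}\|^2\le Q$. For $m\ge2$ the functions in our lower bounds satisfy her bound, so the theorem then also holds with it.

### 2.1 The limit experiments

Let $\chi_v=\mathbf 1_{[v,\infty)}-\mathbf 1_{[0,\infty)}$. Then $\|\chi_v-\chi_{v'}\|^2=|v-v'|$, and $\chi_v$ has Fourier transform $\hat\chi_v(x)=(e^{-ixv}-1)/(ix)$.

A function $\psi$ is Hermitian if $\psi(-x)=\overline{\psi(x)}$. For such functions put $\langle\psi,\theta\rangle=(2\pi)^{-1}\int\psi\theta$ and $\|\psi\|_*^2=(2\pi)^{-1}\int|\psi|^2$. Let $\mathcal D$ be the space of smooth Hermitian functions with compact support in $\mathbb R\setminus\{0\}$. Below, $\mathcal N$ and $\mathcal N_j$ are centred Gaussian processes, linear in $\psi$.

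*The experiment $\mathcal E_H$.* The parameter is $v\in\mathbb R$, and we put $\Theta_M=[-M,M]$. For $H<1$ one observes

$$X(\psi)=\langle\psi,\hat\chi_v\rangle+\mathcal N(\psi),\qquad\operatorname{Var}\mathcal N(\psi)=c_H\||x|^\beta\psi\|_*^2,\qquad\psi\in\mathcal D.$$

For $H=1$ one observes $X\sim N(v,1)$. Since $\||x|^{-\beta}\hat\chi_1\|_*^2=c_H$, in both cases this is a Gaussian shift with squared distances $|v-v'|^{2H}$.

*The experiment $\mathcal G_s$, for $\beta>1/2$.* For $j=1,\dots,s$, the parameter consists of a real $v_j$, a real polynomial $p_j(z)=\sum_{l=1}^mc_{j,l}z^{m-l}$ and a Hermitian function $u_j$, subject to $\sum_j\|u_j\|_*^2\le1$. Put

$$\theta_j(x)=-v_j(ix)^m+p_j(ix)+u_j(x).$$

One observes $X_j(\psi)=\langle\psi,\theta_j\rangle+\mathcal N_j(\psi)$ for $\psi\in\mathcal D$, with independent $\mathcal N_j$ of variance $\||x|^{m+\beta}\psi\|_*^2$. For $\beta=\infty$ only $\psi$ supported in $(-1,1)$ are used, and $\mathcal N_j=0$. Let $\Theta_M$ be the set where all $|v_j|,|c_{j,l}|\le M$. It is compact when the $u_j$ carry the weak topology.

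In either experiment the *step problem* has loss $\sum_j\|F_j-\chi_{v_j}\|^2$, with $F_j\in\mathbf L_2(\mathbb R)$. The *point problem* has loss $\sum_j(\hat v_j-v_j)^2$. The *value* of a problem is the supremum of its Bayes risks over priors carried by some $\Theta_M$.

For $\beta\le1/2$, let $\lambda_H,\lambda'_H$ be the step and point values of $\mathcal E_H$, and set $\Lambda=S\lambda_H$, $\Lambda'=S\lambda_H'$. For $\beta>1/2$, let $\Lambda,\Lambda'$ be the step and point values of $\mathcal G_S$. The values of $\mathcal G_s$ are nondecreasing in $s$, since a prior may set a component to zero.

**Proposition 2.4** *(i) Let $B_H$ be two-sided standard fractional Brownian motion. Let $F$ be the distribution function with density proportional to $\exp(B_H(v)-|v|^{2H}/2)$. Then*

$$\lambda_H=\mathbf E\|F-\mathbf 1_{[0,\infty)}\|^2,\qquad\lambda'_H=\mathbf E\Bigl(\int v\,dF(v)\Bigr)^2,$$

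*and both are positive and finite. In particular $\lambda_1=\pi^{-1/2}$ and $\lambda_1'=1$.*

*(ii) For $1/2<\beta<\infty$ put $\nu=m+\beta$ and*

$$N=S^{\frac{2m+1}{2\nu}}\,2\nu\sin\frac{(2m+1)\pi}{2\nu}\prod_{r=1}^{\lfloor m/2\rfloor}\frac{\sin^2\bigl((2m+1-2r)\pi/(2\nu)\bigr)}{\sin^2(r\pi/\nu)} .$$

*Then $0.8N\le\Lambda'\le N$ and $0.15\sqrt{SN}\le\Lambda\le\sqrt{SN/3}$.*

*(iii) For $\beta=\infty$ put $N=\pi(2m+1)4^{-m}\binom{2m}m^2$. Then $\Lambda'=N$ and $\Lambda=\gamma_S\sqrt N$.*

We have no closed form for the values in case (ii).

Call a prior in $\mathcal G_s$ *regular* if it is finitely supported and has three properties at each support point:

* $\sum_j\|u_j\|_*^2<1$;
* the $u_j$ are bounded, piecewise continuous and compactly supported;
* the $\theta_j$ vanish near $0$ if $\beta<\infty$, and on a neighbourhood of $[-1,1]$ if $\beta=\infty$.

**Lemma 2.5** *The following holds for both problems.*

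*(i) In $\mathcal E_H$ and $\mathcal G_s$, for any $M,\eta>0$, some rule has risk at most the value plus $\eta$ throughout $\Theta_M$. It can be chosen as a continuous function of finitely many observations, with $|F_j|\le\mathbf 1_{[-M,M]}$, respectively $|\hat v_j|\le M$.*

*(ii) The value is approached by finitely supported priors in $\mathcal E_H$, and by regular priors in $\mathcal G_s$.*

### 2.2 Preliminary estimation of the jumps

From now on $C$ denotes a constant, and $Z$ a nonnegative random variable each of whose moments is bounded uniformly in $f\in\Phi$ and small $\varepsilon$. Both may change from line to line. Put $\delta=\varepsilon^{1/H}$ for $\beta\le1/2$ and $\delta=T^{-m-1/2}$ otherwise. In all cases $\delta\le CT^{-m-1/2}$. Moreover $\tau(a)\asymp\delta$ unless $\beta=1/2$.

**Lemma 2.6** *There are estimators $\tilde s,\tilde b_j,\tilde a_{j,l}$, the last obeying A2, and an event $\Omega$ with $\mathbf P_f(\Omega^c)=O(T^{-q})$ for every $q$, uniformly in $f\in\Phi$, with the following property. On $\Omega$ we have $\tilde s=s$ and, after relabelling,*

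$$|\tilde b_j-b_j|\le\min(Z\delta,\,C/T),\qquad|\tilde a_{j,l}-a_{j,l}|\le ZT^{l-m-1/2}.$$

We may suppose that these estimators come from a sample independent of (2.1). Indeed, if $\xi'$ is an independent copy of $\xi$, then $y_k+\eta\varepsilon_k\xi_k'$ and $y_k-\eta^{-1}\varepsilon_k\xi'_k$ are independent samples. The larger noise in the second affects only the constants in Lemma 2.6. The larger noise in the first changes $P_\varepsilon$ and $\tau$ by factors that tend to one as $\eta\to0$.

Let $\tilde w$ be $w$ with the estimates substituted, and let $d_j=b_j-\tilde b_j$. On $\Omega$, for $k\neq0$,

$$w_k-\tilde w_k=\sum_je^{-i\omega_k\tilde b_j}\bigl(\tilde a_j\hat\chi_{d_j}(\omega_k)+e_j(\omega_k)\bigr),\tag{2.2}$$

where

$$e_j(\omega)=\sum_{l=1}^m\frac{a_{j,l}-\tilde a_{j,l}}{(i\omega)^l}e^{-i\omega d_j}+\sum_{l=2}^m\tilde a_{j,l}\frac{e^{-i\omega d_j}-1}{(i\omega)^l}.$$

For $|\omega|\ge1$ the second sum is $O(|d_j|/|\omega|)$, and therefore

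$$|e_j(\omega)|\le ZT^{-m-1/2}\sum_{l=1}^m(T/|\omega|)^l.\tag{2.3}$$

### 2.3 Efficient estimation near the jump-points

Put $\tau_j=\tau(|\tilde a_j|)$ and $v_j=d_j/\tau_j$. The next lemma transfers the optimal rules of the limit experiments to (2.1).

**Lemma 2.7** *For every $\eta>0$ there are estimators $F_j$ and $\hat v_j$ such that, for small $\varepsilon$ and all $f\in\Phi$,*

$$\mathbf E_f\mathbf 1_\Omega\sum_j\|F_j-\chi_{v_j}\|^2\le\Lambda+\eta,\qquad\mathbf E_f\mathbf 1_\Omega\sum_j(\hat v_j-v_j)^2\le\Lambda'+\eta .$$

*Moreover $|F_j|\le1$, and on $\Omega$ we have $F_j(z)=0$ for $|z|\tau_j>Z\delta$.*

### 2.4 The proposed estimator and the framework of the proof

The jump-points are estimated by $\hat b_j=\tilde b_j+\tau_j\hat v_j$, completed arbitrarily to $S$ points. Since $\tau_j\le\tau(L)$ and $\mathbf P_f(\Omega^c)=o(\tau(L)^2)$, Lemma 2.7 gives the upper bound for $r'_\varepsilon$.

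To estimate $f$, each sharp step of $\tilde w$ is replaced by the profile given by $F_j$, and the residual is tapered:

$$\hat w(t)=\tilde w(t)+\sum_j\tilde a_jF_j\Bigl(\frac{t-\tilde b_j}{\tau_j}\Bigr),\qquad\hat f_k=\hat w_k+h_k(y_k-\hat w_k),\qquad h_k=(1-|\omega_k/W|^m)_+ .$$

Here $W^{2m+2H}=2\pi Q(m+2H)(m+H)/(m\varepsilon^2)$ if $\beta<\infty$, and $W=T/2$ if $\beta=\infty$. Finally $\hat f$ is projected onto a fixed $\mathbf L_2$-ball containing $\Phi$. We show that

$$\sup_{f\in\Phi}\mathbf E_f\|\hat f-f\|^2\le\bigl(P_\varepsilon+(1+\eta/\Lambda)J_\varepsilon\bigr)(1+o(1)).\tag{2.4}$$

In the other direction we show that, for each $a\in(L,A)$,

$$r_\varepsilon\ge(\Lambda-o(1))a^2\tau(a),\qquad r'_\varepsilon\ge(\Lambda'-o(1))\tau(a)^2,\tag{2.5}$$

and then that

$$r_\varepsilon\ge\bigl(P_\varepsilon+\Lambda a^2\tau(a)\bigr)(1-o(1)).\tag{2.6}$$

Letting $\eta\to0$, and letting $a$ tend to the appropriate end of $[L,A]$, proves Theorem 2.1.

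## 3 Proofs

We use the following fact repeatedly. Let $\varphi$ be piecewise continuous, and let $\varphi_R\to\varphi$ locally uniformly as $R\to\infty$, with $|\varphi_R(x)|\le C(1+|x|)^{-\alpha}$ for some $\alpha>1$. Then

$$\frac1R\sum_k\varphi_R(\omega_k/R)e^{i\omega_kt}\to\begin{cases}(2\pi)^{-1}\int\varphi&\text{for }t=0,\\0&\text{uniformly in }|t|\ge\kappa/2.\end{cases}\tag{3.1}$$

For the indicator of an interval the sum is geometric. The general case follows by approximation with step functions.

### Proof of Proposition 2.4

(i) Under $v_0$, the likelihood ratio of $v_0+v$ to $v_0$ is distributed, as a process in $v$, as $\exp(B_H(v)-|v|^{2H}/2)$. Almost surely this function is integrable against $1+|v|$. The formal Bayes rules for Lebesgue measure therefore have constant risks, equal to the stated expectations, and these bound the values from above.

For the uniform prior on $[-M,M]$, the Bayes risk is the average over $t\in(0,1)$ of the same expectations, with the density restricted to $[-2Mt,2M(1-t)]$. Fatou's lemma, as $M\to\infty$, gives the reverse inequalities.

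Two-point priors show that the values are positive. They are finite because the maximum likelihood estimator over the integers equals $k$ with probability at most $C\exp(-|k-v_0|^{2H}/C)$. For $H=1$ the posterior is $N(X,1)$, which gives the stated numbers.

(ii) If $v,v'$ are independent with quantile function $G$, the variance of $\chi_v$ in $\mathbf L_2$ is

$$\tfrac12\mathbf E|v-v'|=\int_0^1(2t-1)G(t)\,dt\le(\operatorname{Var}v/3)^{1/2},\tag{3.2}$$

by Cauchy–Schwarz, with equality for uniform laws. Applied to posterior laws, this gives $\Lambda\le(S\Lambda'/3)^{1/2}$.

Put $D(x)=1+S|x|^{2\nu}$. Let $P$ minimise $\|PD^{-1/2}\|_*^2$ among the polynomials $-(ix)^m+p(ix)$ with $p$ real of degree less than $m$. We claim that the minimum is $1/N$.

By scaling take $S=1$. By parity only the powers $x^{m-2r}$ occur. Their Gram matrix has entries $1/(2\nu\sin(\alpha_r+\alpha_{r'}))$, where $\alpha_r=\pi(m-2r+1/2)/(2\nu)$. Cauchy's formula reads

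$$\det\Bigl[\frac1{\sin(\alpha_r+\alpha_{r'})}\Bigr]=\frac{\prod_{r<r'}\sin^2(\alpha_r-\alpha_{r'})}{\prod_{r,r'}\sin(\alpha_r+\alpha_{r'})}.$$

The minimum is the ratio of the Gram determinants with and without $r=0$, and the claim follows.

The observations extend by continuity to all $\psi$ with $\|\psi D^{1/2}\|_*<\infty$. For $\psi=N\bar P/D$, minimality of $P$ gives $\langle\psi,\theta_j\rangle=v_j+\langle\psi,u_j\rangle$. The rule $\hat v_j=X_j(\psi)$ thus has risk at most $\|\psi\|_*^2+S\||x|^\nu\psi\|_*^2=N$. This proves both upper bounds.

For the lower bounds put $u=-P/D$ and $\theta=P+u$, so that $S\|u\|_*^2+\||x|^{-\nu}\theta\|_*^2=S/N$. Consider the subfamily $u_j=v_ju$, $\theta_j=v_j\theta$, with $v_j^2\le1/(S\|u\|_*^2)$. It consists of $S$ independent bounded normal mean problems, each with linear minimax risk $N/S$. The minimax risk of such a problem is at least $0.8$ times the linear one (Donoho, Liu and MacGibbon (1990)). Hence $\Lambda'\ge0.8N$.

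Next take independent equiprobable $v_j=\pm\sqrt{N/S}$ in this subfamily. Any test of the sign errs with probability at least $\mathbf P\{N(0,1)>1\}>0.15$. If $\pi_j$ is the posterior probability of the plus sign, the step risk of the $j$th component is $2\sqrt{N/S}\,\mathbf E\pi_j(1-\pi_j)\ge0.15\sqrt{N/S}$.

(iii) Let $P$ be $-i^m$ times the monic Legendre polynomial of degree $m$. Then $\|P\mathbf 1_{[-1,1]}\|_*^2=1/N$. The observable numbers $z_j=N\langle\bar P\mathbf 1_{[-1,1]},\theta_j\rangle$ satisfy $\sum_j(z_j-v_j)^2\le N$. Every posterior law of $v$ is therefore carried by a ball of radius $\sqrt N$.

Conversely, take any finitely supported law on $\{\sum v_j^2<N\}$. Let the polynomial part of $\theta_j$ be $v_jP$, and put $u_j=-v_jP\mathbf 1_{[-1-\eta,1+\eta]}$. For small $\eta$ this is a regular prior under which all observations vanish. Consequently $\Lambda'=N$ and $\Lambda=\gamma\sqrt N$, where $\gamma$ is the supremum of $\sum_j\frac12\mathbf E|v_j-v_j'|$ over laws on the unit ball of $\mathbb R^S$. It remains to show that $\gamma=\gamma_S$.

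For $S=1$ the functional equals $\int F(1-F)\le1/2$, where $F$ is the distribution function. Equality holds for equal masses at $\pm1$.

For $S\ge3$, (3.2) gives $\gamma\le\sqrt{S/3}$. Equality holds if the $v_j$ can be made uniform on $[-\sqrt{3/S},\sqrt{3/S}]$ with $\sum v_j^2=1$. Wang and Wang (2011) proved that $S$ copies of a law with a decreasing density on $[0,1]$ and mean at least $1/S$ can be coupled to have a constant sum. This applies to the square of a uniform variable, whose mean is $1/3$. Square roots with random signs, rescaled, give the required law.

For $S=2$ we may symmetrise the signs, since a variance is concave in the law. Let $G_j$ be the quantile function of $|v_j|$. By (3.2) the functional is $\int_0^1\bigl(tG_1(t)+(1-t)G_2(1-t)\bigr)dt$. The events $\{|v_1|\ge G_1(t)\}$ and $\{|v_2|\ge G_2(t')\}$ intersect when $t+t'<1$. Hence $G_1(t)^2+G_2(1-t)^2\le1$ for almost every $t$, and

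$$\gamma\le\int_0^1\sqrt{t^2+(1-t)^2}\,dt=\gamma_2.$$

Equality holds when $(|v_1|,|v_2|)$ is the unit vector in the direction $(t,1-t)$, with $t$ uniform. $\square$

### Proof of Lemma 2.5

(i) The rules described form a convex set. Their risks are convex in the rule and continuous on $\Theta_M$. For any prior on $\Theta_M$ they approach the Bayes risk. To see this, approximate the posterior mean in quadratic mean by a conditional expectation given finitely many observations, then by a continuous function of these, and project onto the convex set of allowed actions.

Suppose the claim fails. In $C(\Theta_M)$, the convex set of functions that dominate the risk of such a rule is then disjoint from the open convex set of functions with maximum below the value plus $\eta$. A separating functional is a positive measure, which we normalise to a prior. Its Bayes risk is at least the value plus $\eta$, a contradiction.

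(ii) In $\mathcal E_H$, round $v$ to a fine grid. This changes the law of the data little in total variation, and the target little in norm. The case $\beta=\infty$ was settled in the preceding proof.

Let $1/2<\beta<\infty$ and take a prior on $\Theta_M$. First redefine $u_j$ on $[-\eta,\eta]$ so that $\theta_j=0$ there. Then $\sum\|u_j\|_*^2\le1+C\eta$, where $C$ depends on $M$. The observations with $\psi$ supported in $|x|>\eta$ are now sufficient, and their joint law with $v$ is unchanged. So the Bayes risk has not decreased.

Next approximate the random parameter, in norm and in probability, by a finitely valued function of it. We keep $\theta_j=0$ on $[-\eta,\eta]$ and choose bounded, piecewise continuous, compactly supported $u_j$ with $\sum\|u_j\|_*^2\le1+2C\eta$. Since $\int_{|x|>\eta}(1+|x|)^{2m}|x|^{-2m-2\beta}dx<\infty$, the Gaussian shifts are approximated in norm as well. The Bayes risk therefore changes arbitrarily little.

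Finally multiply the parameter by $t=(1+3C\eta)^{-1/2}$. The new data can be simulated from the old, and the two losses scale by $t$ and $t^2$. The resulting prior is regular. Let $\eta\to0$. $\square$

### Proof of Lemma 2.6

Let $\psi\in\mathcal D$ be supported in $(-1,1)$, and let $R\ge T$, with $R=T$ if $\beta=\infty$. Put $\Psi_l(z)=\langle\psi,(ix)^{-l}e^{ixz}\rangle$, a Schwartz function. Poisson summation for $w$ and Cauchy–Schwarz for $g$ give, uniformly in $t$ and $f$,

$$D_R(t):=\sum_k\psi(\omega_k/R)e^{i\omega_kt}y_k=\sum_{j,l}a_{j,l}R^{1-l}\Psi_l(R(t-b_j))+O(R^{1/2-m})+\zeta_R(t).\tag{3.3}$$

The noise $\zeta_R$ is a stationary Gaussian process. The standard deviations of $\zeta_R$ and $\zeta_R'/R$ are $O(\varepsilon R^H)$ when $\beta<\infty$. For $R=T$ they are $O(T^{1/2-m})$ in both settings. On an arc $I$ we have $\sup_I|\zeta_R|\le|I|^{-1}\int_I|\zeta_R|+\int_I|\zeta_R'|$. Thus, for nonrandom arcs of length of order $1/R$ and $1/T$ respectively,

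$$\sup_I|\zeta_R|\le Z\varepsilon R^H,\qquad\sup_I|\zeta_T|\le ZT^{1/2-m}.\tag{3.4}$$

The functionals $\psi\mapsto\langle\psi,(ix)^{-l}\rangle$, $0\le l\le m$, are linearly independent. We may therefore prescribe $\Psi_1'(0),\Psi_1(0),\dots,\Psi_m(0)$.

*The number of jumps.* Take $\psi(x)=ix\varphi(x)$ with $\varphi\ge0$ even and $\int\varphi=2\pi$. Then $\Psi_1(0)=1$ and $|\Psi_1(z)|<1$ for $z\ne0$. Let $\Omega=\{\sup|\zeta_T|\le T^{-1/4}\}$. Covering the circle by $O(T)$ arcs and using (3.4) gives $\mathbf P_f(\Omega^c)=O(T^{-q})$ for all $q$.

On $\Omega$ we have $D_T(t)=\sum_ja_j\Psi_1(T(t-b_j))+o(1)$ uniformly. The set $\{|D_T|\ge L/2\}$ therefore contains all the $b_j$ and lies within $C/T$ of them. Grouping its points at distance less than $\kappa/2$ yields exactly $s$ groups. A maximiser $t_j$ of $|D_T|$ in the $j$th group satisfies $|t_j-b_j|=o(1/T)$, uniformly on $\Omega$.

*The jump-points for $\beta>1/2$.* Take $\psi$ with $\Psi_1'(0)=1$ and $\Psi_l(0)=0$ for $1\le l\le m$. Fix $z_0>0$ with $|\Psi_1(z)|\ge|z|/2$ for $|z|\le2z_0$. Let $\tilde b_j$ minimise $|D_T|$ on the arc $|t-t_j|\le z_0/T$.

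On $\Omega$ this arc contains $b_j$ and lies within $2z_0/T$ of it. By (3.3) and (3.4), on this arc

$$|D_T(t)|\ge\tfrac L4T|t-b_j|-ZT^{1/2-m},\qquad|D_T(b_j)|\le ZT^{1/2-m}.$$

Hence $|\tilde b_j-b_j|\le Z\delta$.

*The jump-points for $\beta\le1/2$.* Return to $\psi=ix\varphi$, and fix $z_1$ with $|\Psi_1(z)|\le1/2$ for $|z|\ge z_1$. Let $R_n=2^nT$ for as long as $R_n\le1/\delta$. Starting from $t^0=t_j$, let $t^n$ maximise $|D_{R_n}|$ on $|t-t^{n-1}|\le z_1/R_{n-1}$. The last of these points is $\tilde b_j$.

Call $n$ bad if $|\zeta_{R_n}|>L/8$ somewhere within $4z_1/R_n$ of $b_j$. Since $\varepsilon R_n^H=(\delta R_n)^H$, this has probability $O((\delta R_n)^q)$ for every $q$.

Suppose that $|t^{n-1}-b_j|\le z_1/R_{n-1}$ and $n$ is not bad. Then $|D_{R_n}(b_j)|\ge|a_j|-L/8-o(1)$. At points of the search arc farther than $z_1/R_n$ from $b_j$, we have $|D_{R_n}|\le|a_j|/2+L/8+o(1)$. Hence $|t^n-b_j|\le z_1/R_n$.

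The final error is thus at most $2z_1\delta$ if no index is bad. If $n$ is the first bad index, summing the remaining steps bounds it by $6z_1/R_n$. Therefore

$$\mathbf E_f\mathbf 1_\Omega(|\tilde b_j-b_j|/\delta)^q\le C+C\sum_n(\delta R_n)^{-q}(\delta R_n)^{q+1}\le C.$$

*The coefficients.* For given $l$ take $\psi$ with $\Psi_{l'}(0)=\mathbf 1\{l'=l\}$. By (3.3) and (3.4),

$$|D_T(\tilde b_j)-a_{j,l}T^{1-l}|\le CT|\tilde b_j-b_j|+ZT^{1/2-m}\le ZT^{1/2-m}.$$

Let $\tilde a_{j,l}$ be a point allowed by A2 that is nearest to $T^{l-1}D_T(\tilde b_j)$. This at most doubles the error. $\square$

### Proof of Lemma 2.7

*The case $\beta\ne1/2$.* For $\beta<1/2$ put $R_j=1/\tau_j$ and $\psi^\circ=\psi$. For $\beta>1/2$ put $R_j=T$, $\psi^\circ=(ix)^m\psi$ and $c_{j,l}=(a_{j,l}-\tilde a_{j,l})T^{-l}/(\tilde a_j\tau_j)$. Define

$$X_j^\varepsilon(\psi)=\frac1{\tilde a_j\tau_jR_j}\sum_k\psi^\circ(\omega_k/R_j)e^{i\omega_k\tilde b_j}(y_k-\tilde w_k).$$

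Fix one variable $Z$, determined by the preliminary sample, for which Lemma 2.6 and (2.3) hold and which on $\Omega$ bounds all $|v_j|$ and $|c_{j,l}|$. Apply the rules of Lemma 2.5(i), with $\eta/(2S)$ in place of $\eta$, to the statistics $X_j^\varepsilon$. For $\beta<1/2$ use the rule for $\mathcal E_H$ at each jump. For $\beta>1/2$ use the rule for $\mathcal G_{\tilde s}$.

The event $\Omega\cap\{Z>M\}$ contributes at most $C\,\mathbf E_f(Z+Z^2)\mathbf 1\{Z>M\}$ to either risk. This is less than $\eta/4$ for large $M$.

It remains to bound the conditional risk, given the preliminary sample, uniformly on $\Omega\cap\{Z\le M\}$. Take any sequence $\varepsilon\to0$ with any functions $f\in\Phi$ and any such preliminary values. Pass to a subsequence along which $s$ is constant and the $\tilde a_j,v_j,c_{j,l}$ converge.

The finitely many statistics used are jointly Gaussian, and the loss is a bounded continuous function of them and of $v$. So it suffices to show that, along a further subsequence, their means and covariances converge to those of the limit experiment at a point of $\Theta_M$ with the limiting $v$. For $\beta<1/2$ this is needed only for each $j$ separately.

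By (2.2), the $j$th jump contributes to the mean of $X_j^\varepsilon(\psi)$ the amount

$$\frac1{R_j}\sum_k\psi^\circ(x_k)\Bigl(\hat\chi_{v_j}(\tau_jR_jx_k)+\frac{e_j(R_jx_k)}{\tilde a_j\tau_j}\Bigr),\qquad x_k=\omega_k/R_j.$$

We check below that the bracket converges uniformly on the support of $\psi$. Every other jump contributes a sum of the same kind with an oscillating factor, and such a sum tends to zero by (3.1).

Let $\beta<1/2$. By (2.3) the bracket is $\hat\chi_{v_j}(x_k)+O(T^{1/2-m})$. The contribution of $g$ is $O(R_j^{1/2-m})$. The variance is asymptotic to

$$\tilde a_j^{-2}\varepsilon^2R_j^{2H}\||x|^\beta\psi\|_*^2=c_H\||x|^\beta\psi\|_*^2,$$

and covariances follow by polarisation. The limit is $\mathcal E_H$.

Let $\beta>1/2$. Now $\tau_jT\to0$, and the bracket is $-v_j+\sum_lc_{j,l}(ix_k)^{-l}+o(1)$. Since $|\tilde a_j|\tau_j=\sqrt Q\,T^{-m-1/2}$, the contribution of $g$ is

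$$\ell_j(\psi)=\pm(QT)^{-1/2}\sum_k\psi(x_k)e^{i\omega_k\tilde b_j}(g^{(m)})_k .$$

By Cauchy–Schwarz and (3.1),

$$\Bigl|\sum_j\ell_j(\psi_j)\Bigr|^2\le\sum_j\|\psi_j\|_*^2+o(1).$$

On the finite-dimensional space of test functions in use, the $\ell_j$ therefore converge along a subsequence to functionals $\langle\cdot,u_j\rangle$ with $\sum\|u_j\|_*^2\le1$. The means thus tend to $\langle\psi,\theta_j\rangle$.

If $\beta<\infty$, then $\varepsilon^2T^{2m+2\beta}=Q$. By (3.1) the variances tend to $\||x|^{m+\beta}\psi\|_*^2$, and the covariances between different $j$ tend to zero. If $\beta=\infty$, all variances tend to zero. The limit is $\mathcal G_s$, whose values are at most $\Lambda$ and $\Lambda'$.

*The case $\beta=1/2$.* Here $\delta=\varepsilon\asymp T^{-m-1/2}$. Let $\sum'$ denote summation over $T\le|\omega_k|\le1/\varepsilon$, and put

$$I=\sum\nolimits'|\omega_k|^{-1}\sim\frac{2m-1}{\pi(2m+1)}\ln\varepsilon^{-1},\qquad\hat d_j=-\frac1{\tilde a_jI}\sum\nolimits'|\omega_k|^{-1}e^{i\omega_k\tilde b_j}(y_k-\tilde w_k).$$

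Insert (2.2) in the last sum. It has four kinds of terms.

* Since $|\hat\chi_d(\omega)+d|\le|\omega|d^2$, the $j$th step contributes $-\tilde a_jd_jI+O(d_j^2/\varepsilon)$.
* Any other step $j'$ contributes $O(|d_{j'}|)$. Indeed $\hat\chi_d(\omega)=-\int_0^de^{-i\omega t}dt$, and $\sum'|\omega_k|^{-1}e^{i\omega_kt}$ is bounded for $|t|\ge\kappa/2$ by partial summation.
* The remainders $e_{j'}$ contribute at most $Z\varepsilon$ by (2.3), and $g$ contributes at most $C\varepsilon$ by Cauchy–Schwarz.
* The noise is conditionally Gaussian with variance $\varepsilon^2I(1+o(1))$.

As $\tau_j\sim\varepsilon/(|\tilde a_j|\sqrt I)$, the error of $\hat v_j=\hat d_j/\tau_j$ differs on $\Omega$ from a standard normal variable by $o(1)$ in quadratic mean. This proves the second inequality.

Let $U,U'$ be independent standard normal variables clipped at $\pm M$. Put $F_j(z)=\mathbf P\{U\le z-\hat v_j\}-\mathbf 1\{z\ge0\}$, the probability referring to $U$ only. With the same convention,

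$$\|F_j-\chi_{v_j}\|^2=\mathbf E|U+\hat v_j-v_j|-\tfrac12\mathbf E|U-U'|.$$

As $\varepsilon\to0$ and then $M\to\infty$, the expectation tends to $2\pi^{-1/2}-\pi^{-1/2}=\lambda_1$. The assertion on the supports is clear in all cases. $\square$

### Proof of (2.4)

Since $\delta T\le CT^{-1/2}$, we may shrink $\Omega$, keeping $\mathbf P_f(\Omega^c)=O(T^{-q})$, so that on it each $F_j((\cdot-\tilde b_j)/\tau_j)$ is supported within $1/T$ of $\tilde b_j$. The final projection makes the contribution of $\Omega^c$ negligible. On $\Omega$ it can only reduce the error, so we ignore it there.

Put

$$\Delta(t)=\sum_j\tilde a_j(F_j-\chi_{v_j})\Bigl(\frac{t-\tilde b_j}{\tau_j}\Bigr),\qquad G_k=h_k\varepsilon_k\xi_k-(1-h_k)g_k.$$

Let $E$ have mean zero and Fourier coefficients $\sum_je^{-i\omega_k\tilde b_j}e_j(\omega_k)$. Write $h$ for the Fourier multiplier $(h_k)$. As $h_0=1$, relation (2.2) gives

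$$\hat f-f=G+(1-h)\Delta-(1-h)E .$$

First, $\mathbf E_f\|G\|^2\le QW^{-2m}+\sum h_k^2\varepsilon_k^2$. For $\beta<\infty$ the right side is asymptotic to

$$QW^{-2m}+\frac{\varepsilon^2W^{2H}}\pi\int_0^1x^{2\beta}(1-x^m)^2dx=P_\varepsilon\asymp W^{-2m}.$$

For $\beta=\infty$ it is $O(T^{-2m})=o(J_\varepsilon)$.

Second, the terms of $\Delta$ have disjoint supports. Hence

$$\|(1-h)\Delta\|^2\le\sum_j\tilde a_j^2\tau_j\|F_j-\chi_{v_j}\|^2,$$

whose expectation on $\Omega$ is at most $(1+\eta/\Lambda)J_\varepsilon$ by Lemma 2.7.

Third, $\sum(1-h_k)|g_k|$ and $\sum h_k\varepsilon_k$ are both $O(W^{1/2-m})$, and $\int|\Delta|\le Z\delta$. The inner product of $G$ and $(1-h)\Delta$ is therefore bounded in absolute value by

$$\sum_k|G_k|\int|\Delta|\le Z\delta W^{1/2-m},$$

whose expectation is $o(J_\varepsilon)$.

Finally, by (2.3) and $W\le T$,

$$\|(1-h)E\|^2\le ZT^{-2m-1}\sum_{l=1}^mT^{2l}W^{1-2l}\le ZW^{-2m}\,W/T .$$

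For $\beta<\infty$ we have $W/T\to0$, so the expectation is $o(P_\varepsilon)$. For $\beta=\infty$ it is $O(T^{-2m})=o(J_\varepsilon)$. The triangle inequality now gives (2.4). $\square$

### Proof of (2.5)

Put $\tau=\tau(a)$, $b_j^0=j/S$ and $w^0=a\sum_{j=1}^SV_1(\cdot-b_j^0)$. Take a nearly least favourable prior from Lemma 2.5(ii), with $|v_j|\le M$. For $\beta\le1/2$ take $S$ independent copies of it. We attach to each support point a function $f\in\Phi$ with jump-points $b_j=b_j^0+\tau v_j$ such that

$$\Bigl\|f-w^0-a\sum_j\chi_{\tau v_j}(\cdot-b_j^0)\Bigr\|_\infty\to0 .\tag{3.5}$$

*Reduction to the two local problems.* Given $\hat f$, put $F_j(z)=a^{-1}(\hat f-w^0)(b_j^0+\tau z)$ for $|z|\le M$, and zero elsewhere. By (3.5),

$$\frac{\|\hat f-f\|}{a\sqrt\tau}\ge\Bigl(\sum_j\|F_j-\chi_{v_j}\|^2\Bigr)^{1/2}-o(1).$$

Given $\hat b_1,\dots,\hat b_S$, write the point nearest to $b_j^0$ as $b_j^0+\tau z_j$, and let $\hat v_j$ be $z_j$ clipped at $\pm M$. If each arc $|t-b_j^0|\le\kappa/4$ contains exactly one of the points, the loss is at least $\tau^2\sum(\hat v_j-v_j)^2$. Otherwise some arc is empty and the loss is bounded away from zero, so the same inequality holds for small $\varepsilon$.

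For a finitely supported prior in a Gaussian shift, the Bayes risk depends continuously on the distances between the shifts. It therefore suffices to construct the functions so that the squared distances $\sum_k|f_k-f_k'|^2/\varepsilon_k^2$ between any two of them tend to those of the limit experiment. For $\beta\le1/2$ we bound the $j$th term of the loss after revealing the other coordinates, so only pairs differing in one $v_j$ matter.

*The case $\beta<1/2$.* Take $f=w=a\sum_jV_1(\cdot-b_j)$. Since $V_1(\cdot-d)-V_1=\chi_d+d$, condition (3.5) holds. The squared distance is

$$\frac{a^2\tau^2}{\varepsilon^2}\sum_{k\ne0}\sigma_k^{-2}|\hat\chi_v-\hat\chi_{v'}|^2(\tau\omega_k)\to c_H^{-1}\||x|^{-\beta}(\hat\chi_v-\hat\chi_{v'})\|_*^2=|v-v'|^{2H}.$$

Here (3.1) applies to the terms with $|\tau\omega_k|>\eta$, and the others contribute $O(\eta^{1-2\beta})$.

*The case $\beta=1/2$.* Let $\Pi$ be the projection onto the frequencies $|\omega_k|\le T$. Take the same $w$, and $g=-\Pi(w-w^0)$. Then $\|g^{(m)}\|^2\le C\tau^2T^{2m+1}\to0$ and $\|g\|_\infty\le C\tau T\to0$. The squared distance is the preceding sum restricted to $|\omega_k|>T$. It is asymptotic to

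$$\frac{a^2\tau^2}{\pi\varepsilon^2}(v-v')^2\ln\frac1{\tau T}\to(v-v')^2 .$$

*The case $\beta>1/2$.* Put $\rho=a\tau=\sqrt Q\,T^{-m-1/2}$ and $a_{j,l}=a\mathbf 1\{l=1\}+\rho T^lc_{j,l}$. Since $\rho T^m\to0$, A2 holds for small $\varepsilon$. With $x_k=\omega_k/T$ and $k\ne0$,

$$w_k-w_k^0=\frac\rho{(ix_k)^m}\sum_je^{-i\omega_kb_j^0}\phi_j(x_k),\qquad\phi_j(x)=(ix)^m\hat\chi_{v_j}(\tau Tx)+p_j(ix)e^{-i\tau Tv_jx}.$$

We have $|\phi_j(x)|\le C(1+|x|)^m$, and $\phi_j\to\theta_j-u_j$ locally uniformly.

By regularity all the $\theta_j$ vanish on a bounded symmetric open interval $U$, which contains $[-1,1]$ if $\beta=\infty$. Let $u_j^\varepsilon$ equal $-\phi_j$ on $U$ and $u_j$ elsewhere, so that $u_j^\varepsilon\to u_j$ uniformly. Define $g_0=0$ and

$$g_k=\frac\rho{(ix_k)^m}\sum_je^{-i\omega_kb_j^0}u_j^\varepsilon(x_k),\qquad k\neq0.$$

By (3.1), $\|g^{(m)}\|^2\to Q\sum\|u_j\|_*^2<Q$, so $f=g+w\in\Phi$. Also $\|g\|_\infty\le C\rho T^m\ln T\to0$, which gives (3.5).

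The Fourier coefficients of $f-w^0$ vanish for $x_k\in U$. If $\beta=\infty$, the squared distances are therefore at most $\|f-f'\|^2\to0$, as in the limit experiment.

If $\beta<\infty$, we use $\phi_j+u_j^\varepsilon\to\theta_j$ and $\rho^2\varepsilon^{-2}T^{-2\beta}=1/T$. The summands decay at least as $|x_k|^{-2\beta}$ with $2\beta>1$, so (3.1) applies. It shows that the squared distances tend to $\sum_j\||x|^{-m-\beta}(\theta_j-\theta_j')\|_*^2$, which are those of $\mathcal G_S$. $\square$

### Proof of (2.6)

The class $\Phi$ contains the functions without jumps, so $r_\varepsilon\ge P_\varepsilon(1-o(1))$. For $\beta\ge1/2$ one of the two terms in (2.6) is negligible with respect to the other, and (2.5) completes the proof.

Let $\beta<1/2$. Take $f=g+w$, with $w$ drawn from the prior used above and with any fixed $g$ satisfying $g_0=0$ and $\|g^{(m)}\|^2\le Q$. With $\Pi$ as before, split the average risk of an estimator $\hat f$ as

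$$\mathbf E\|\Pi(\hat f-f)\|^2+\mathbf E\|(1-\Pi)(\hat f-f)\|^2=R_1(g)+R_2(g).$$

When $g$ is known, $\Pi w^0+(1-\Pi)(\hat f-g)$ is an estimator of $w$. Its average risk is $R_2(g)+O(\tau^2T)=R_2(g)+o(\tau)$. By the preceding proof, for any $\eta>0$ the prior can be chosen so that

$$R_2(g)\ge(\Lambda-\eta-o(1))a^2\tau$$

uniformly in $g$.

From an observation of $g$ alone one can draw $w$, add it to the data, and estimate $g$ by $\Pi(\hat f-w)$. The risk is at most $R_1(g)+QT^{-2m}=R_1(g)+o(P_\varepsilon)$. Pinsker's theorem therefore gives $\sup_gR_1(g)\ge P_\varepsilon(1-o(1))$. Adding the two bounds and letting $\eta\to0$ proves (2.6). $\square$
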